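\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{Wasserstein manifold learning at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We introduce Pooled Wassmap, an estimator of a curved $d$-dimensional
manifold in the Wasserstein space over $\R^n$. The input is $k$ samples from
each of $N$ measures, whose positions on the manifold are unknown. We assume
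bounded curvature, bounded supports and evenly spread positions, but no
densities, template or regular transport maps. For $n\ge4$, all measures and
all geodesic distances are recovered with error
$k^{-1/2}+N^{-2/d}+(Nk)^{-2/(2n+d)}$ up to logarithms, and none of the three
exponents can be improved for the distances. The ambient dimension thus enters
the rate only through the total number of samples, and the rate is parametric
in $k$ when there are enough measures. We determine the minimax rate for the
measures in every dimension, up to logarithms, and obtain a faster rate for
the distances in flat families. The main tool is a local linear regression for
Kantorovich potentials that needs no reference measure.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Manifold learning starts from the hypothesis that a dataset has few degrees of
freedom, and tries to recover its geometry. Isomap \cite{isomap}, for example,
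estimates geodesic distances by shortest paths. When each data point is a
probability measure on $\R^n$, a natural ambient metric is the quadratic
Wasserstein distance
\[
 W(\mu,\nu)=\inf\big\{(\E|X-Y|^2)^{1/2}: X\sim\mu,\ Y\sim\nu\big\}.
\]
This is the setting of Wassmap \cite{wassmap} and of its linearized version,
LOT Wassmap, due to Cloninger, Hamm, Khurana and Moosm\"uller \cite{CHKM}.

Usually each of the measures $\mu_1,\dots,\mu_N$ is known only through $k$
samples. For large $n$, the distance between two arbitrary measures cannot be
estimated much faster than $k^{-1/n}$ \cite{NWR}. The sampling error in
\cite{CHKM} likewise has an exponent of order $1/n$, and it does not decrease
with $N$. The manifold hypothesis is meant to reduce the influence of the
ambient dimension, so one would like to know whether it can do so here, and by
how much.

We answer this question with two kinds of results.
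\begin{enumerate}
\item \textbf{Approximation guarantees.} We prove upper and lower bounds for
recovering the measures and their geodesic distances, under a curvature
condition that refers only to distances.
\item \textbf{Algorithm (Pooled Wassmap).} We give an estimator that attains
these rates. It learns how nearby measures deform into one another and uses
this to merge their samples.
\end{enumerate}

\subsection{Previous work}
The guarantees of \cite{CHKM} concern nearly flat families, generated from a
template by nearly compatible maps, with Lipschitz transport maps from a
reference measure. Curved submanifolds were introduced in \cite{HMST}, where
graph approximations are shown to be consistent when the measures are known
exactly. See \cite{WLM} for another approach to latent geometry, and
\cite{LM} for the distortion of linearized transport on general measures.
Rates for a single pair of measures are studied in \cite{chizat,NWR,KW}. We
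know of no earlier minimax rate for manifolds of sampled measures.

For exactly observed points on a Euclidean surface, the optimal error for
geodesic distances is the square of the sampling resolution \cite{ACC}.
Regression of measures on \emph{observed} covariates is treated in
\cite{PM,BCJ,PMK}. There, Lipschitz dependence on the covariate gives the
exponent $1/(n+d)$ in high dimension.

\subsection{Approximation guarantees}
\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
Let $n\ge4$, and let $\mu_1,\dots,\mu_N$ be evenly spread over a
$d$-dimensional manifold of measures on the unit ball, with bounded curvature.
Up to a factor $(Nk)^{o(1)}$, the minimax error for their geodesic distances is
\[
 k^{-1/2}+N^{-2/d}+(Nk)^{-\frac{2}{2n+d}}.
\]
Up to logarithms, the minimax error for the measures themselves is
\[
 k^{-1/2}+\min\big\{k^{-1/n},(Nk)^{-\frac{2}{2n+d}}\big\}.
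\]
The second statement also holds for $n\le3$, with $n$ replaced by $4$.
\end{theorem}

A few comments are in order.
\begin{itemize}
\item For $n\ge4$, pooling starts to help at $N\approx k^{d/(2n)}$. Once
$N\ge k^{(2n+d)/4-1}$, every measure, and hence every pairwise Wasserstein
distance, is estimated at the rate $k^{-1/2}$ up to logarithms.
\item For flat families, the model case of \cite{CHKM}, the squared distances
are recovered with average error $k^{-1/2}+(Nk)^{-2/n}$ when $n\ge5$
(Theorem \ref{thm:flat}). The positions may then be arbitrary.
\item Some questions remain open. Our bounds for geodesic distances do not
match in all regimes when $n\le3$, and we do not know whether $(Nk)^{-2/n}$ is
optimal for flat families. The constants depend on $n$, and we make no claim
about running time.
\end{itemize}

\subsection{Algorithm: Pooled Wassmap}
Merging all samples from a patch of radius $h$ blurs the measures by $h$. We
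show that bounded curvature forces the optimal couplings in the patch to be
described, up to $O(h^2)$, by potentials that have Lipschitz gradients and are
linear in the local coordinates. This holds even for singular measures. The
potentials can be fitted by one concave program. If the coordinates are
centered, the unknown reference measure cancels from that program. The
coordinates themselves come from finitely many moments.

Potentials linear in a covariate appear in vector quantile regression
\cite{CCG}, where the reference is fixed. The cancellation of the reference is
that of barycenter duality \cite{AC,TT}, and our analysis of the fit follows
the semi-dual method \cite{HR}. The local structure rests on the inequality of
Lang and Schroeder \cite{LS} and on Carlier's form of the Fenchel--Young
inequality \cite{carlier}. The link between extendable geodesics and regular
potentials appears in \cite{ALP}. The lower bounds use the two-atom example
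of \cite{FG} and moment matching \cite{LNS}.

\subsection{Organization of the paper}
Section \ref{sec:not} describes the model and the tools we quote.
Section \ref{sec:main} states the algorithm and the theorems.
Sections \ref{sec:curved} and \ref{sec:flat} prove the upper bounds, and
Section \ref{sec:lower} proves the lower bounds. The local lemmas are proved
in Appendices \ref{ap:geo} and \ref{ap:fit}.

\section{Notation and Background}\label{sec:not}

Table \ref{tab} lists the main symbols. Constants $c,C$, and those implicit in
$\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n,d,\Lambda$. For a random
vector we write $\|X\|=(\E|X|^2)^{1/2}$, with inner product
$\langle\cdot,\cdot\rangle$, and $O(\cdot)$ then refers to this norm.

\begin{table}[h]
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Definition}\\ \hline
$\Omega$& closed unit ball of $\R^n$\\ \hline
$N,\ k$& number of measures, and of samples per measure\\ \hline
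$M,\ \rho$& manifold of dimension $d$, and its geodesic distance\\ \hline
$\Lambda,\ s$& bound on the geometry, and resolution of the data\\ \hline
$T_f$& the map $z\mapsto z+\nabla f(z)$\\ \hline
$U$& $\{u\in\R^d:\sum_a|u_a|\le1/2\}$\\ \hline
$r(m)$& $m^{-2/n}+m^{-1/2}\log(2m)$\\ \hline
$n_*,\ L$& $\max\{n,4\}$ and $\log(2Nk)$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\subsection{The model}
\begin{assumption}\label{as}
Let $M$ be a connected smooth Riemannian manifold of dimension $d$, let
$K\subset M$ be compact, and let $(\mu_\theta)_{\theta\in M}$ be probability
measures on $\Omega$. Fix $\Lambda\ge1$ and put
$K^+=\{\theta:\rho(\theta,K)\le1/\Lambda\}$.
\begin{enumerate}[(i)]
\item The sectional curvatures lie in $[-\Lambda,\Lambda]$, and the
injectivity radius is at least $1/\Lambda$ on $K^+$. Any two points of $K$ are
joined by a minimizing geodesic that lies in $K$.
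\item For all $\theta,\theta'\in M$,
\[
 W(\mu_\theta,\mu_{\theta'})\le\rho(\theta,\theta')
 \le W(\mu_\theta,\mu_{\theta'})+\Lambda W(\mu_\theta,\mu_{\theta'})^3 .
\]
\item The points $\theta_1,\dots,\theta_N\in K$ satisfy
\[
 \Lambda^{-1}Nt^d\le\#\{i:\rho(\theta_i,\theta)\le t\}\le\Lambda Nt^d
 \qquad(\theta\in K,\ s\le t\le1/\Lambda).
\]
\end{enumerate}
\end{assumption}

We observe independent samples $X_{ij}\sim\mu_i:=\mu_{\theta_i}$ for $i\le N$
and $j\le k$, where $k\ge2$. The numbers $d,\Lambda,s$ are known. The manifold,
the measures and the $\theta_i$ are not.

Condition (ii) says that arcs exceed chords by at most a cubic term, as they
do for a Euclidean submanifold of positive reach. Conditions (i) and (ii) hold,
for some $\Lambda$, for translations and nondegenerate coordinate dilations of
any template, with parameters in a neighborhood of a convex body. They also
hold for closed submanifolds of such families, and of the nondegenerate affine
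images of a radial law, on which $W$ is a smooth Riemannian distance. These
include compactly supported versions of the four manifolds in the experiments
of \cite{CHKM}. A grid satisfies (iii) with $s\asymp N^{-1/d}$.

Given $\theta\in K^+$, we identify $T_\theta M$ with $\R^d$ and write
$\mu^w=\mu_{\exp_\theta w}$. By Rauch's comparison theorem \cite{petersen},
the metric tensor in normal coordinates is $\mathrm{Id}+O(|w|^2)$. Together
with (ii), this gives $r_0>0$ such that, for $H\le r_0$ and $|v|,|w|\le2H$,
\begin{equation}\label{eq:chart}
\begin{aligned}
 \rho(\exp_\theta v,\exp_\theta w)^2&=|v-w|^2(1+O(H^2)),\\
 W(\mu^v,\mu^w)^2&=|v-w|^2+O(H^4).
\end{aligned}
\end{equation}

\subsection{Optimal Transport Preliminaries}
We use the gluing lemma and Kantorovich duality \cite{villani}. The latter
holds for finitely many marginals \cite{kellerer}: for a Lipschitz cost on a
product of compact sets, the primal and dual values agree, and the dual value
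is attained by continuous potentials.

Let $\F$ be the set of $\Phi=(\Phi_1,\dots,\Phi_d)\in C^1(\R^n,\R^d)$ such that
each $\nabla\Phi_a$ is $1$-Lipschitz, $\Phi_a(0)=0$ and
$|\nabla\Phi_a(0)|\le1$. For $f=u\cdot\Phi$ with $u\in U$ and $\Phi\in\F$, put
\[
 Qf(y)=\min_{z\in\R^n}\big(f(z)+\tfrac12|y-z|^2\big),\qquad
 \Gamma_f(z,y)=f(z)+\tfrac12|y-z|^2-Qf(y).
\]
The function being minimized is $\frac12$-strongly convex, and its gradient
$T_f(z)-y$ is $\frac32$-Lipschitz. Hence the minimizer is $T_f^{-1}(y)$, and
\begin{equation}\label{eq:gap}
 \tfrac13|T_f(z)-y|^2\le\Gamma_f(z,y)\le|T_f(z)-y|^2,\qquad
 |z-T_f^{-1}(y)|\le2|T_f(z)-y|.
\end{equation}
For $y\in\Omega$ we have $|T_f^{-1}(y)|\le3$.

\subsection{Empirical processes}\label{sec:emp}
We quote three facts.
\begin{enumerate}[(E1)]
\item In the uniform norm on a fixed ball, $\F$ has $\eta$-entropy
$O(\eta^{-n/2})$. So does the class of convex $1$-Lipschitz functions
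vanishing at $0$ \cite[Section 2.7]{vdVW}.
\item Let $Y_1,\dots,Y_m$ be independent. Consider a uniformly bounded class of
tuples of functions $(g_1,\dots,g_m)$ whose $\eta$-entropy in the uniform norm
is $O(\eta^{-n/2}+p\log(2/\eta))$ for $\eta\le1$. Then
$\sup|\frac1m\sum_j(g_j(Y_j)-\E g_j(Y_j))|$ has mean $O(r(m)+\sqrt{p/m})$.
It exceeds its mean by more than $C\sqrt{t/m}$ with probability at most
$e^{-t}$. These are Dudley's bound and the bounded differences inequality
\cite{wainwright}.
\item If $\lambda_m$ is the empirical measure of $m$ independent samples from a
law $\lambda$ on $\Omega$, then $\E W(\lambda_m,\lambda)^2\lesssim r(m)$
\cite{FG}. By bounded differences, $W(\lambda_m,\lambda)^2$ obeys the same
deviation bound as in (E2).
\end{enumerate}

\section{Pooled Wassmap algorithm and Main Theorem}\label{sec:main}

\subsection{The algorithm}
Set
\begin{equation}\label{eq:eps}
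 \eps=\sqrt{\frac Lk}+s^2+(Nk)^{-\frac2{2n+d}}
 +\Big(\frac{L^2}{Nk}\Big)^{\frac2{8+d}},\qquad h=C_*\sqrt\eps .
\end{equation}
Let $F(x)$ be the vector of all monomials of degree at most $D$. The constants
$D$, $C_*$, $C_0$, $C_1$ and $h_0$ depend only on $n,d,\Lambda$ and are fixed in
Section \ref{sec:curved}.

\begin{algorithm}[Pooled Wassmap]\label{alg}
\leavevmode
\begin{enumerate}
\item \emph{Moments.} Let $\wh b_i$ be the average of $F(X_{ij})$ over
$j\le k/2$.
\item \emph{Coordinates.} For each $i$, let
$I=\{l:|\wh b_l-\wh b_i|\le C_0h\}$. Choose an orthogonal projection $\Pi$ of
rank $d$ that minimizes
$\max_{l\in I}|(\mathrm{Id}-\Pi)(\wh b_l-\wh b_i)|$, and identify its range
with $\R^d$. Put $u_l=\Pi(\wh b_l-\bar b)/(C_1h)$, where $\bar b$ is the
average of the $\wh b_l$ over $I$.
\item \emph{Pooling.} For the same $i$, solve the concave program
\begin{equation}\label{eq:program}
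 \wh\Phi\in\operatorname*{argmax}_{\Phi\in\F}\
 \sum_{l\in I}\sum_{j>k/2}Q[u_l\cdot\Phi](X_{lj}).
\end{equation}
Let $\wh\lambda$ be the empirical measure of all the points
$T^{-1}_{u_l\cdot\wh\Phi}(X_{lj})$ with $l\in I$ and $j>k/2$. Put
$\nu_{i,u}=(T_{u\cdot\wh\Phi})_\sharp\wh\lambda$ for $u\in U$, and return
$\wh\mu_i=\nu_{i,u_i}$.
\item \emph{Distances.} Form a graph whose nodes are all $\wh\mu_i$ and all
$\nu_{i,u}$ with $u\in U\cap h\Z^d$. Join $\nu,\nu'$ by an edge of length
$W(\nu,\nu')$ if $h\le W(\nu,\nu')\le10h$. Return
$\wh\rho_{il}=W(\wh\mu_i,\wh\mu_l)$ if this is at most $10h$, and the graph
distance otherwise.
\end{enumerate}
We truncate $\wh\rho_{il}$ at $2+8\Lambda$, which bounds the diameter of $M$.
If $h>h_0$ or some $u_l\notin U$, we return $\wh\mu_i=\delta_0$ and
$\wh\rho_{il}=0$.
\end{algorithm}

The extra nodes in Step 4 fill the gaps between the data. The lower bound on
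the edge lengths keeps estimation errors from accumulating along paths.

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, with probability at least $1-1/(Nk)$,
\[
 \max_iW(\wh\mu_i,\mu_i)\le C\eps,\qquad
 \max_{i,l}|\wh\rho_{il}-\rho(\theta_i,\theta_l)|\le C\eps .
\]
\end{theorem}

Both errors are always bounded, so the same estimates hold in expectation.
For flat families one can do better, and condition (iii) is not needed.

\begin{theorem}\label{thm:flat}
Let $K\subset\R^d$ be compact and convex, and let $M$ be its open
$1/\Lambda$-neighborhood. Suppose that the measures $\mu_\theta$ on $\Omega$
satisfy $W(\mu_\theta,\mu_{\theta'})=|\theta-\theta'|$ on $M$. There is an
estimator $z_1,\dots,z_N\in\R^d$ such that, for all
$\theta_1,\dots,\theta_N\in K$,
\[
 \E\,\frac1{N^2}\sum_{i,l}\big||z_i-z_l|^2-W(\mu_i,\mu_l)^2\big|
 \le C\big(k^{-1/2}+r(Nk)\big).
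\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge\Lambda_0(n,d)$, $N\ge2^{d+1}$, $s=N^{-1/d}$ and $\gamma>0$.
All estimators satisfy
\begin{align*}
 \sup\E\max_iW(\wh\mu_i,\mu_i)&\ge
 c\Big(k^{-1/2}+\min\big\{k^{-1/n_*},(Nk)^{-\frac2{2n_*+d}}\big\}\Big),\\
 \sup\E\max_{i,l}|\wh\rho_{il}-\rho(\theta_i,\theta_l)|&\ge
 c_\gamma\Big(k^{-1/2}+N^{-2/d}+(Nk)^{-\frac2{2n+d}-\gamma}\Big),
\end{align*}
where the suprema are over all models that satisfy Assumption \ref{as}.
\end{theorem}

\begin{remark}
The first lower bound is attained, up to powers of $L$, for all $n,N,k$. If
$N\ge k^{d/(2n_*)}$, then $s^2\le(Nk)^{-2/(2n_*+d)}\le k^{-1/n_*}$ and
Theorem \ref{thm:main} attains it. Otherwise the empirical measures attain it,
by (E3). For $n\ge4$, the second lower bound matches Theorem \ref{thm:main} up
to logarithms and the arbitrarily small $\gamma$.
\end{remark}

\section{Bounds for curved families}\label{sec:curved}

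We begin with three local results, proved in the appendices. The first says
that curvature bounds produce regular potentials.

\begin{lemma}\label{lem:pot}
Let $\theta\in K^+$, $0<H\le r_0$ and $|w_0|\le H$. There is $\Phi\in\F$ with
the following property. If $|w-w_0|\le H$ and $(X,Y)$ is an optimal coupling of
$\mu^{w_0}$ and $\mu^w$, then
\[
 \big\|Y-X-H^{-1}\nabla\big((w-w_0)\cdot\Phi\big)(X)\big\|\le CH^2 .
\]
\end{lemma}

The second says that finitely many moments form a chart.

\begin{lemma}\label{lem:mom}
For a suitable degree $D$, the map $b(\theta)=\int F\,d\mu_\theta$ satisfies
$|b(\theta)-b(\theta')|\asymp\rho(\theta,\theta')$ for $\theta\in K$ and
$\theta'\in M$. For $\theta\in K$ and $0<H\le c$, there is a linear map $A$ with
$|Aw|\asymp|w|$ and
\[
 b(\exp_\theta w)=b(\theta)+Aw+O(H^2)\qquad(|w|\le H).
\]
\end{lemma}

The third analyzes the program \eqref{eq:program}. It allows an arbitrary error
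of size $\delta$ in the law of each sample. This absorbs both the curvature
and the error in the coordinates.

\begin{proposition}\label{prop:fit}
Let $u_1,\dots,u_m\in U$ satisfy $\sum_ju_j=0$ and
$\frac1m\sum_ju_ju_j^\top\succeq c\,\mathrm{Id}$. Let $Y_1,\dots,Y_m$ be
independent with values in $\Omega$. Suppose that, for some $\Phi^*\in\F$ and
some law $\lambda$ on $\Omega$, the law of each $Y_j$ is within $W$-distance
$\delta$ of $(T_{u_j\cdot\Phi^*})_\sharp\lambda$. Let $\wh\Phi$ maximize
$\sum_jQ[u_j\cdot\Phi](Y_j)$ over $\F$, and let $\wh\lambda$ be the empirical
measure of the points $T^{-1}_{u_j\cdot\wh\Phi}(Y_j)$. Then, with probability
at least $1-3e^{-t}$,
\[
 \sup_{u\in U}W\big((T_{u\cdot\wh\Phi})_\sharp\wh\lambda,\,
 (T_{u\cdot\Phi^*})_\sharp\lambda\big)^2\lesssim\delta^2+r(m)+\sqrt{t/m}.
\]
\end{proposition}

We now prove Theorem \ref{thm:main}. It is trivial if $h>h_0$, so we may take
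$h$ smaller than any given constant.

\subsection{Recovering the measures}
By Hoeffding's inequality, $\max_i|\wh b_i-b(\theta_i)|\le C\eps$ with
probability at least $1-1/(2Nk)$. Condition on samples $X_{ij}$, $j\le k/2$,
for which this holds, and fix $i$.

By Lemma \ref{lem:mom}, we can choose $C_0$ and $C'$ so that
\[
 \{l:\rho(\theta_l,\theta_i)\le h\}\subset I\subset
 \{l:\rho(\theta_l,\theta_i)\le C'h\}.
\]
Thus $|I|\asymp Nh^d$. For $l\in I$ write $\theta_l=\exp_{\theta_i}w_l$, and let
$\bar w$ be the average of the $w_l$.

We first check that the $w_l$ are spread in all directions. The part of a slab
of width $2\tau h$ inside the ball of radius $C'h$ is covered by
$O(\tau^{1-d})$ balls of radius $\tau h$. If $\tau h\ge s$, then (iii) shows
that the slab contains $O(\tau Nh^d)$ of the $w_l$. Choose $\tau$ so that this
is at most $|I|/2$, and then $C_*\ge1/\tau$. It follows that
\begin{equation}\label{eq:cov}
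 \frac1{|I|}\sum_{l\in I}(w_l-\bar w)(w_l-\bar w)^\top
 \succeq\frac{\tau^2h^2}2\,\mathrm{Id}.
\end{equation}

Lemma \ref{lem:mom} gives $\wh b_l-\wh b_i=Aw_l+O(h^2)$. Comparing $\Pi$ with
the projection onto the range of $A$, we get
$(\mathrm{Id}-\Pi)Aw_l=O(h^2)$ for all $l\in I$. By \eqref{eq:cov}, the
operator $(\mathrm{Id}-\Pi)A$ has norm $O(h)$. Hence $B=\Pi A$ satisfies
$|Bw|\asymp|w|$. Define
\[
 w(u)=\bar w+C_1hB^{-1}u .
\]
Then $w(u_l)=w_l+O(h^2)$. Choose $C_1$ so large that all $u_l$ lie in $U$ and
$w(\frac12U)$ contains the ball $\{|w|\le h\}$. The $u_l$ have mean zero, and
their covariance is bounded below by \eqref{eq:cov}.

Apply Lemma \ref{lem:pot} at $\theta_i$ with $w_0=\bar w$ and $H=C_2h$. For
large $C_2$, we have $|w(u)-\bar w|\le H$ on $U$, and
$\Phi^*=(C_1h/H)B^{-\top}\Phi$ belongs to $\F$. With $\lambda=\mu^{\bar w}$,
the lemma says that
\[
 W\big(\mu^{w(u)},(T_{u\cdot\Phi^*})_\sharp\lambda\big)\lesssim h^2
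 \qquad(u\in U).
\]
Also $W(\mu_l,\mu^{w(u_l)})\lesssim h^2$. Proposition \ref{prop:fit} therefore
applies to the samples in \eqref{eq:program}, with $\delta=Ch^2$. By
\eqref{eq:eps}, their number $m\le Nk$ satisfies
\[
 m\gtrsim Nk\,\eps^{d/2}\ge\max\{\eps^{-n},L^2\eps^{-4}\}.
\]
With $t=4L$ this gives $r(m)+\sqrt{t/m}\lesssim\eps^2$. We take a union bound
over $i$. With the probability claimed in the theorem,
\begin{equation}\label{eq:nodes}
 W(\nu_{i,u},\mu^{w(u)})\lesssim h^2\qquad\text{for all $i$ and all $u\in U$},
\end{equation}
where $\mu^{w(u)}$ refers to the chart at $\theta_i$. Taking $u=u_i$ proves the
first assertion.

\subsection{Recovering the distances}
Work on the event \eqref{eq:nodes}. Every node of the graph is within
$O(h^2)$ of $\mu_\theta$ for some $\theta\in K^+$, which we call its base. For
$\wh\mu_i$ we take the base $\theta_i$. Conversely, every $\theta\in K$ is
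within $h$ of some $\theta_i$. By the choice of $C_1$, it is then within
$O(h^2)$ of the base of some node.

A path may have of order $1/h$ edges, so an error $h^2$ on each edge would be
too large. We show that, to first order, the errors only move the nodes along
$M$.

Let $\theta,\theta'\in K^+$ be at distance at most $11h$, and write
$\theta'=\exp_\theta w$ and $\theta=\exp_{\theta'}w'$. For tangent vectors
$v,v'$ of size $O(h^2)$,
\begin{equation}\label{eq:var}
 \rho(\exp_\theta v,\exp_{\theta'}v')^2=|w|^2-2v\cdot w-2v'\cdot w'+O(h^4).
\end{equation}
Indeed, write $\exp_{\theta'}v'=\exp_\theta q$, so that $q=w+O(h^2)$. By
\eqref{eq:chart} at $\theta$, the left side is $|q-v|^2+O(h^4)$. By
\eqref{eq:chart} at $\theta'$, we have $|q|^2=|w'-v'|^2+O(h^4)$. Expanding the
two squares gives \eqref{eq:var}.

\begin{lemma}\label{lem:foot}
To each node $\nu$ one can assign a point $\pi(\nu)\in M$, within $O(h^2)$ of
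its base, such that
\[
 W(\nu,\nu')^2=\rho(\pi(\nu),\pi(\nu'))^2+O(h^4)
 \quad\text{whenever }W(\nu,\nu')\le10h .
\]
\end{lemma}

\begin{proof}
Let $\nu$ have base $\theta$, and fix an optimal coupling $(X,Y)$ of
$\mu_\theta$ and $\nu$. Take $\Phi$ from Lemma \ref{lem:pot} with $w_0=0$ and
$H=22\sqrt d\,h$. That lemma gives $\|\nabla\Phi_a(X)\|\lesssim H$. Hence the
vector $v$ with coordinates $v_a=\langle Y-X,\nabla\Phi_a(X)\rangle/H$ has
size $O(h^2)$. Put $\pi(\nu)=\exp_\theta v$.

Let $\nu'$ be a second node with $W(\nu,\nu')\le10h$, and mark its data with
primes. Then $\rho(\theta,\theta')\le11h$. Glue $(Y,X)$ and $(X',Y')$ along an
optimal coupling $(X,X')$. With $w,w'$ as above, $w/H\in U$, and
$f=w\cdot\Phi/H$ satisfies $X'=T_f(X)+O(h^2)$. Therefore
$\langle Y-X,X'-X\rangle=v\cdot w+O(h^4)$. The same holds with the two nodes
exchanged, so
\[
 \|Y'-Y\|^2=|w|^2-2v\cdot w-2v'\cdot w'+O(h^4).
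\]
The coupling $(Y,Y')$ is nearly optimal. By weak duality and \eqref{eq:gap},
\[
 0\le\|Y'-Y\|^2-W(\nu,\nu')^2\le2\,\E\,\Gamma_f(Y,Y')
 \le2\|T_f(Y)-Y'\|^2\lesssim h^4 .
\]
The lemma now follows from \eqref{eq:var}.
\end{proof}

If $W(\wh\mu_i,\wh\mu_l)\le10h$, the second assertion of the theorem follows
from the first and from (ii). Suppose that $W(\wh\mu_i,\wh\mu_l)>10h$. Since
edges have length at least $h$, Lemma \ref{lem:foot} shows that each edge has
length $(1+O(h^2))\rho(\pi(\nu),\pi(\nu'))$. The triangle inequality in $M$
gives $\wh\rho_{il}\ge\rho(\theta_i,\theta_l)-Ch^2$.

For the reverse inequality, divide a minimizing geodesic in $K$ from
$\theta_i$ to $\theta_l$ into $O(1/h)$ pieces of equal length
$\ell\in[3h,6h]$. Let $p_j$ be the division points and $e_j$ the unit tangents
there. Choose nodes $\nu_j$, starting with $\wh\mu_i$ and ending with
$\wh\mu_l$, such that $\pi(\nu_j)=\exp_{p_j}v_j$ with $v_j=O(h^2)$.
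Consecutive nodes are joined by edges, and \eqref{eq:var} gives
\[
 \rho(\pi(\nu_j),\pi(\nu_{j+1}))=\ell-v_j\cdot e_j+v_{j+1}\cdot e_{j+1}+O(h^3).
\]
The linear terms telescope, so
$\wh\rho_{il}\le\rho(\theta_i,\theta_l)+Ch^2$. This completes the proof of
Theorem \ref{thm:main}.\qed

\section{Bounds for flat families}\label{sec:flat}

To prove Theorem \ref{thm:flat}, we estimate all the weighted variances
\[
 V_\theta(\alpha)=\min_{x\in\R^d}\frac1N\sum_i\alpha_i|\theta_i-x|^2,
 \qquad\alpha\in[0,1]^N,
\]
at once. Each has a dual formula with a bounded number of unknown functions.

The diameter of $K$ is at most $2$. Taking grid points near $K$, we find
$p_1,\dots,p_J\in M$, with $J=J(d,\Lambda)$, whose convex hull contains $K$.
Let $\G$ be the set of functions $g$ on $\Omega$ such that $g(0)=0$ and
$g+|\cdot|^2/2$ is convex and $1$-Lipschitz. In this section the minimum
defining $Q$ is taken over $\Omega$. Set
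\begin{equation}\label{eq:S}
 S(\alpha)=\sup\ \frac2N\Big(\sum_i\alpha_i\int Qf_i\,d\mu_i
 -\max_{\Omega}\sum_i\alpha_if_i\Big).
\end{equation}
The supremum is over all $f_i=\sum_{a\le J}\beta_{ia}g_a$, where $g_a\in\G$
and each $\beta_i$ is a probability vector. Adding constants to the $g_a$ does
not change the expression.

\begin{lemma}
For every $\alpha$ we have $S(\alpha)=V_\theta(\alpha)$.
\end{lemma}

\begin{proof}
Assume $\alpha\ne0$. Let $\bar\theta\in K$ be the weighted mean and let
$X\sim\mu_{\bar\theta}$. Weak duality gives
\begin{equation}\label{eq:weak}
 2\int Qf_i\,d\mu_i\le|\theta_i-\bar\theta|^2+2\,\E f_i(X),
\end{equation}
and hence $S\le V_\theta$.

For the converse, choose $\beta$ with $\theta_i=\sum_a\beta_{ia}p_a$. Glue along
$X$ optimal couplings with $X_i\sim\mu_i$ and with $Y_a\sim\mu_{p_a}$. Glue
also optimal couplings with the measures at the points $\bar\theta\pm He_j$,
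where $e_1,\dots,e_d$ is the standard basis and $H$ is small.
Lemma \ref{lem:LS} with $\kappa=0$ shows that all displacements from $X$ are
linear in the parameter. Thus $X_i=\sum_a\beta_{ia}Y_a$.

Put $\omega_a=\frac1N\sum_i\alpha_i\beta_{ia}$, and discard the indices with
$\omega_a=0$ or $\alpha_i=0$. Consider the cost
\[
 c(y)=\min_{z\in\Omega}\frac12\sum_a\omega_a|y_a-z|^2
 =\frac1{4\sum_a\omega_a}\sum_{a,a'}\omega_a\omega_{a'}|y_a-y_{a'}|^2 .
\]
By the second formula, its mean under any coupling of the $\mu_{p_a}$ is at
least $v:=\frac12\sum_a\omega_a|p_a-\bar\theta|^2$. Duality gives continuous
$\psi_a$ with $\sum_a\omega_a\psi_a(y_a)\le c(y)$ and
$\sum_a\omega_a\E\psi_a(Y_a)\ge v$. Let
$g_a(z)=\max_{y\in\Omega}(\psi_a(y)-\frac12|y-z|^2)$. Then $g_a\in\G$ up to a
constant, $Qg_a\ge\psi_a$, and $\sum_a\omega_ag_a\le0$. Consequently
\[
 v\le\sum_a\omega_a\E\,Qg_a(Y_a)
 \le\sum_a\omega_a\E\big[g_a(X)+\tfrac12|Y_a-X|^2\big]\le v .
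\]
So $\sum_a\omega_a\E g_a(X)=0$, and almost surely $X$ minimizes each of the
functions $z\mapsto g_a(z)+\frac12|z|^2-z\cdot Y_a$. It therefore minimizes
their convex combination $z\mapsto f_i(z)+\frac12|z|^2-z\cdot X_i$. This is
equality in \eqref{eq:weak}, and summing over $i$ gives $S\ge V_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Define $\wh S$ by \eqref{eq:S} with the empirical measures in place of the
$\mu_i$. The map $Q$ is $1$-Lipschitz for the uniform norm. By (E1), the tuples
$(\alpha_iQf_i)_i$ therefore have entropy $O(\eta^{-n/2}+N\log(2/\eta))$. By
(E2) with $m=Nk$, the variable $\xi=\sup_\alpha|\wh S(\alpha)-S(\alpha)|$
satisfies $\E\xi\lesssim r(Nk)+k^{-1/2}$.

Choose $z_1,\dots,z_N$ in the ball of radius $2$ to minimize
$\sup_\alpha|\wh S(\alpha)-V_z(\alpha)|$. A translate of $(\theta_i)$ is
admissible, so $\sup_\alpha|V_z-V_\theta|\le2\xi$. The matrix
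$\Delta_{il}=|z_i-z_l|^2-|\theta_i-\theta_l|^2$ satisfies
\[
 |\alpha^\top\Delta\alpha|
 =2N\Big(\sum_i\alpha_i\Big)|V_z(\alpha)-V_\theta(\alpha)|\le4N^2\xi .
\]
By polarization, $|x^\top\Delta y|\lesssim N^2\xi$ for $x,y\in[-1,1]^N$.

The rank of $\Delta$ is at most $2d+2$. Take an Auerbach basis of its row space
in $\ell_1^N$, and extend the coordinate functionals to vectors
$y_j\in[-1,1]^N$. Then
$\sum_{i,l}|\Delta_{il}|\le\sum_j\sum_i|(\Delta y_j)_i|\lesssim N^2\xi$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove Theorem \ref{thm:lower}. The two-point method, Assouad's lemma and the
method of two priors are used as in \cite[Chapter 2]{tsybakov}.

\subsection{A family of models}
Take $M=K=\R^d/\Z^d$ and $q=\lfloor(N/2)^{1/d}\rfloor\ge2$. Place the
$\theta_i$ on the grid of mesh $1/q$, using each grid point at least twice and
at most $C$ times. Label them so that $\theta_1,\theta_2$ are at distance at
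least $1/3$.

Our measures live on finitely many segments in $\Omega$. Each segment has a
fixed mass, and its length is at most its distance from the others. In any
coupling of two such measures, the mass leaving a segment equals the mass
entering it, and it can be recoupled inside the segment at no greater cost.
Hence $W^2$ is the mass-weighted sum of the squared $L^2$ distances between
quantile functions. In particular, these measures form a subset of a Hilbert
space.

Half of the mass is shared equally by $2d$ segments of fixed length. They carry
a fixed bump density with smooth square root, translated by
$c\cos2\pi\theta^a$ and $c\sin2\pi\theta^a$, where $\theta^1,\dots,\theta^d$
are the coordinates of $\theta$. We call this part the \emph{clock}. It is a
smooth bi-Lipschitz embedding $E_0$ of the torus, with induced metric
$c_0^2\,\mathrm{Id}$. The other half of the mass will be a smooth
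Hilbert-valued map $E_1$ whose first and second derivatives are bounded in
terms of $n,d$.

Give $M$ the metric induced by $E=(E_0,E_1)$. Then $E$ is bi-Lipschitz with
bounded second fundamental form. The Gauss equation bounds the sectional
curvature. Geodesics have bounded acceleration in the Hilbert space, so an arc
of length $\ell$ has chord at least $\ell-C\ell^3$. This gives (ii). It also
excludes short closed geodesics, so Klingenberg's lemma \cite{petersen} gives
(i). After shrinking all the measures by a fixed dilation, (iii) holds with
$s=N^{-1/d}$. It still holds if one $\theta_i$ is moved. Thus all these models
satisfy Assumption \ref{as} for $\Lambda\ge\Lambda_0(n,d)$.

\subsection{The terms $k^{-1/2}$ and $N^{-2/d}$}
Keep $E_1$ constant and move $\theta_1$ towards $\theta_2$ by $t=ck^{-1/2}$.
Both $\mu_1$ and $\rho(\theta_1,\theta_2)$ change by $\asymp t$. The squared
Hellinger distance between the two laws of the data is $O(kt^2)$. The two-point
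method gives the term $k^{-1/2}$ in both bounds.

Next let $E_1$ be a second clock, with translations
$cq^{-2}\cos2\pi q\theta^a$ and $cq^{-2}\sin2\pi q\theta^a$. Compare it with
the constant map $E_1(0)$. The two models agree on the grid, so the data have
the same law. Their metrics differ by the factor $1+q^{-2}$. This gives the
term $N^{-2/d}$.

\subsection{The ambient term for the measures}
Let $\zeta=c\min\{k^{-1/n_*},(Nk)^{-2/(2n_*+d)}\}$ with $c$ small. Share the
second half of the mass equally among $B\asymp\delta^{-n}$ segments of length
$\delta$. Fix a smooth nondecreasing function $R$ that equals $0$ on
$(-\infty,-1]$ and $1$ on $[1,\infty)$. For $\eta\le1/8$ and $a\in[0,1]$,
consider on one segment the quantile function
\[
 t\longmapsto\delta R\big((t-\tfrac12)/\eta-a\big).
\]
This law has atoms of mass $\frac12-\eta\pm\eta a$ at the two ends, and the
rest of it does not depend on $a$. Two such laws are therefore at squared
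Hellinger distance $O(\eta^2)$. The first two derivatives in $a$ of the
quantile function have $L^2$ norm $O(\delta\sqrt\eta)$. The laws with $a=0$ and
$a=1$ are at $W$-distance $\asymp\delta\sqrt\eta$. We arrange that
$\delta\sqrt\eta=\zeta$, taking $\eta=1/8$ if $n\ge4$ and $\delta\asymp1$
otherwise. In both cases $\eta^2/B\asymp\zeta^{n_*}$.

Divide the torus into cubes $P$ of side $h$, where
$1/h=\lfloor\min\{\zeta^{-1/2},q/2\}\rfloor$. Let $\chi_P$ be a rescaled smooth
bump with values in $[0,1]$, supported in $P$ and equal to $1$ on the
concentric cube of side $h/2$. That smaller cube contains $\asymp Nh^d$ of the
$\theta_i$. On segment $b$ take
\[
 a=\sum_P\sigma_{bP}\,\chi_P(\theta),\qquad\sigma_{bP}\in\{0,1\}.
\]
Since $\zeta\le h^2$, the first two derivatives of $E_1$ are bounded.

Changing one bit changes the law of the data by squared Hellinger distance
\[
 O(Nkh^d\eta^2/B)=O\big(Nk\zeta^{n_*+d/2}+k\zeta^{n_*}\big),
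\]
which is small. By Assouad's lemma, for any estimator of $\sigma$ there is a
$\sigma$ for which the expected fraction of wrong bits is bounded below. If
$\sigma,\sigma'$ differ in a fraction $x$ of the bits, then
\[
 \Big(\frac1N\sum_iW(\mu_i^\sigma,\mu_i^{\sigma'})^2\Big)^{1/2}
 \gtrsim\zeta\sqrt x\ge\zeta x .
\]
Projecting $(\wh\mu_i)$ to the nearest $\sigma$ in this metric shows that its
risk is $\gtrsim\zeta$.

\subsection{The ambient term for the distances}
Fix an integer $p\ge2/\gamma$. Choose $h$ with $1/h$ an integer and
$h^{2n+d}\asymp c_p(Nk)^{-1-1/p}$, where $c_p$ is small. It suffices to prove a
lower bound of order $h^2$. If $h<1/q$, this follows from the term $N^{-2/d}$.
So assume $h\ge1/q$.

Use $B\asymp h^{-2n}$ segments of length $h^2$. On a segment rescaled to
$[0,1]$, take the density $1+a(2x-1)$ with $|a|\le1/2$. Its quantile function
is smooth in $a$, and the squared $L^2$ norm of the derivative is
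\[
 e(a)=\int_0^1\frac{x^2(1-x)^2}{1+a(2x-1)}\,dx .
\]
For each segment $b$, independently shift the grid of cubes of side $h$ by a
uniform random vector. Fix a nonzero smooth radial bump $0\le\chi\le1$
supported in the ball of radius $1/3$. On the cube $P$ with center $x_P$, put
\[
 a_b(\theta)=A_{bP}\,\chi\big((\theta-x_P)/h\big),
\]
where the $A_{bP}$ are independent with a common law $\pi$ on
$[-\frac12,\frac12]$. Again the first two derivatives of $E_1$ are bounded.

Before the fixed dilation, the metric tensor is
\[
 c_0^2\,\mathrm{Id}+\frac{h^4}{2B}\sum_be(a_b)\,\nabla a_b\nabla a_b^\top .
\]
At every $\theta$, its mean is $(c_0^2+h^2\int\omega\,d\pi)\,\mathrm{Id}$,
where
\[
 \omega(A)=\frac{A^2}{2d}\int_{\R^d}e(A\chi)\,|\nabla\chi|^2 .
\]
The terms $h^2e(a_b)\nabla a_b\nabla a_b^\top$ are independent, bounded and
$O(1/h)$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a net of mesh
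$h^2$. With probability tending to one as $h\to0$, the metric is uniformly
within $o(h^2)$ of its mean.

All even Taylor coefficients of $e$ are positive, so $\omega$ is not a
polynomial. By the Hahn--Banach theorem, there are laws $\pi_0,\pi_1$ with the
same moments up to order $p$ and with $\int\omega\,d\pi_0\ne\int\omega\,d\pi_1$.
Under the two priors, $\rho(\theta_1,\theta_2)$ lies with probability at least
$0.9$ in two intervals separated by $c_p'h^2$.

It remains to show that the priors cannot be told apart. Reveal the shifts and
the segment of each sample. These have the same law under both priors. They
sort the samples outside the clock into bins $(b,P)$. The conditional
likelihood of a bin with $j$ samples is a polynomial of degree at most $j$ in
$A_{bP}$. So the two conditional laws of the data coincide unless some bin
holds more than $p$ samples.

There are $O(h^{-2n-d})$ bins. Given the shifts, each count is binomial with
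mean $O(Nkh^{2n+d})$. The total variation distance between the two laws of the
data is thus at most
\[
 C^{p+1}Nk\,(Nkh^{2n+d})^p\le0.1
\]
for small $c_p$. The method of two priors gives a risk of at least
$c_p''h^2$. This completes the proof of Theorem \ref{thm:lower}.\qed

\appendix

\section{Helper Theorems and Lemmas}\label{ap:geo}

We start with a quantitative form of the equality case in the Lang--Schroeder
inequality. Here $e_1,\dots,e_d$ is the standard basis of $\R^d$.

\begin{lemma}\label{lem:LS}
Consider a finite list of vectors $v\in\R^d$ that includes
$\pm He_1,\dots,\pm He_d$. Suppose that elements $D_v$ of a Hilbert space
satisfy
\[
 \|D_v\|^2\le|v|^2+\kappa^2,\qquad\|D_v-D_{v'}\|^2\ge|v-v'|^2-\kappa^2 .
\]
Then $\|D_v-H^{-1}\sum_av_aD_{He_a}\|\le C_d\,\kappa\,(1+|v|/H)$ for every $v$
in the list.
\end{lemma}

\begin{proof}
The hypotheses give $\langle D_v,D_{v'}\rangle\le v\cdot v'+2\kappa^2$ for all
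$v,v'$. So if $t_v\ge0$ and $\sum t_vv=0$, then
$\|\sum t_vD_v\|^2\le2\kappa^2(\sum t_v)^2$. Apply this to the relations
$He_a+(-He_a)=0$ and
$v+\sum_a(|v_a|/H)(-\operatorname{sgn}(v_a)He_a)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Fix $a$. Let $\psi$ be a convex Kantorovich potential from $\mu^{w_0-He_a}$ to
$\mu^{w_0+He_a}$, with convex conjugate $\psi^*$. Since the target lies in
$\Omega$, we can take $\psi$ to be $1$-Lipschitz on $\R^n$. The proximal map
$P=(\mathrm{Id}+\partial\psi)^{-1}$ is a gradient, the reflection
$\mathrm{Id}-2P$ is $1$-Lipschitz, and $|P(0)|\le1$. Hence
\[
 \nabla\Phi_a(z)=z-P(2z),\qquad\Phi_a(0)=0,
\]
defines an element $\Phi\in\F$. We will use the inequality of \cite{carlier},
\begin{equation}\label{eq:FY}
 \psi(x)+\psi^*(y)-x\cdot y\ge|x-P(x+y)|^2 .
\end{equation}
To prove it, put $p=P(x+y)$ and add the inequalities
$\psi(x)\ge\psi(p)+(x+y-p)\cdot(x-p)$ and $\psi^*(y)\ge p\cdot y-\psi(p)$.

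Now let $(X,Y)$ be given. Glue to it, along $X$, optimal couplings with
$X_a^\pm\sim\mu^{w_0\pm He_a}$. By \eqref{eq:chart}, the displacements from $X$
satisfy the hypotheses of Lemma \ref{lem:LS} with $\kappa=CH^2$. Therefore
\begin{equation}\label{eq:lin}
\begin{aligned}
 Y-X&=H^{-1}\sum_a(w-w_0)_a(X_a^+-X)+O(H^2),\\
 X_a^++X_a^-&=2X+O(H^2).
\end{aligned}
\end{equation}
By the triangle inequality and \eqref{eq:chart},
\[
 \|X_a^+-X_a^-\|^2\le4H^2+CH^4\le W(\mu^{w_0-He_a},\mu^{w_0+He_a})^2+CH^4 .
\]
Half of the excess cost of this coupling is the mean of the left side of
\eqref{eq:FY} at $(X_a^-,X_a^+)$. Hence
$X_a^-=P(X_a^-+X_a^+)+O(H^2)=P(2X)+O(H^2)$. The second line of \eqref{eq:lin}
then gives $X_a^+-X=\nabla\Phi_a(X)+O(H^2)$. Substituting this in the first
line proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The upper bound holds because $F$ is Lipschitz on $\Omega$. Fix $\theta\in K$,
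and take $\Phi$ from Lemma \ref{lem:pot} with $w_0=0$. If $\nabla\varphi$ is
Lipschitz on $\Omega$, Taylor's formula gives, for $|w|\le H$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
 \int\varphi\,d(\mu^w-\mu_\theta)
 &=\frac1H\int\nabla\varphi\cdot\nabla(w\cdot\Phi)\,d\mu_\theta\\
 &\quad+O\big(H^2\|\nabla\varphi\|_{L^2(\mu_\theta)}
 +|w|^2\operatorname{Lip}(\nabla\varphi)\big).
\end{aligned}
\end{equation}

To prove the lower bound, fix a unit vector, which we may take to be $e_1$. Let
$H_1$ be a small constant, and let $\varphi=\Phi_1$ be constructed at scale
$H_1$. Lemma \ref{lem:pot} gives
$\|\nabla\varphi\|_{L^2(\mu_\theta)}=H_1+O(H_1^2)$. Put
$g(t)=\int\varphi\,d(\mu^{te_1}-\mu_\theta)$ and $t_1=H_1^{3/2}$. By
\eqref{eq:taylor} at scale $H_1$,
\[
 g(t)/t=H_1+O(H_1^{3/2})\qquad(t_1/2\le t\le t_1).
\]
Next apply \eqref{eq:taylor} at scale $H=t$ to the same $\varphi$. The main
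term is linear in $w$, so $|g(t)-2g(t/2)|\le Ct^2$, with $C$ independent of
$H_1$. Summing over successive halvings extends the last display to all
$t\in(0,t_1]$. For small $H_1$ we conclude that $g(t)\ge H_1t/2$ on this
interval.

All such $\varphi$ lie in a fixed compact subset of $C^1(\Omega)$. So there is
a finite set of polynomials that approximates each of them within $H_1/4$ in
the uniform norm of the gradient. For one of these polynomials, the integrals
against $\mu^{te_1}$ and $\mu_\theta$ differ by at least $H_1t/4$. For large
$D$, this proves the lower bound when $\rho(\theta,\theta')\le t_1$.

If $\rho(\theta,\theta')>t_1$, then $W(\mu_\theta,\mu_{\theta'})\ge c$ by (ii).
The $1$-Wasserstein distance on $\Omega$ is at least $W^2/2$. So some
$1$-Lipschitz function vanishing at $0$ separates the two measures by a
constant. Such functions are also approximated uniformly by a finite set of
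polynomials. After increasing $D$, the lower bound holds in all cases.

Finally, apply \eqref{eq:taylor} to the coordinates of $F$. This defines $A$ and
gives the expansion of $b$. For $|w|=H$ we obtain
$cH-CH^2\le|Aw|\le CH$, so $|Aw|\asymp|w|$ when $H$ is small.
\end{proof}

\section{Pooled estimator approximation results}\label{ap:fit}

\begin{proof}[Proof of Proposition \ref{prop:fit}]
Put $\xi=\delta^2+r(m)+\sqrt{t/m}$. By gluing, we can realize independent pairs
$(Z_j,Y_j)$ with $Z_j\sim\lambda$ and
$\|T_{u_j\cdot\Phi^*}(Z_j)-Y_j\|\le\delta$. For fixed $\Phi$, let
$\wh J(\Phi)=\frac1m\sum_jQ[u_j\cdot\Phi](Y_j)$ and $J(\Phi)=\E\wh J(\Phi)$.
Since $\sum_ju_j\cdot\int\Phi\,d\lambda=0$,
\begin{equation}\label{eq:cancel}
 J(\Phi)=\frac1{2m}\sum_j\|Y_j-Z_j\|^2
 -\frac1m\sum_j\E\,\Gamma_{u_j\cdot\Phi}(Z_j,Y_j).
\end{equation}
The first term does not depend on $\Phi$.

On $\Omega$, the function $Q[u\cdot\Phi]$ depends in a Lipschitz way on $\Phi$,
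for the uniform norm on the ball of radius $3$. So a maximizer exists by
compactness. By (E1) and (E2), $\sup_\F|\wh J-J|\lesssim\xi$ with probability
at least $1-e^{-t}$. On this event $J(\Phi^*)-J(\wh\Phi)\lesssim\xi$. By
\eqref{eq:cancel} and \eqref{eq:gap}, the function
\[
 \Phi\longmapsto\frac1m\sum_j\|T_{u_j\cdot\Phi}(Z_j)-Y_j\|^2
\]
is therefore $O(\xi)$ at $\wh\Phi$, as it is at $\Phi^*$. Subtracting gives
\[
 \frac1m\sum_j\int\big|\nabla\big(u_j\cdot(\wh\Phi-\Phi^*)\big)\big|^2\,d\lambda
 \lesssim\xi .
\]
Let $G(z)$ be the Frobenius norm of $\nabla(\wh\Phi-\Phi^*)(z)$. The lower bound
on the covariance of the $u_j$ yields $\int G^2\,d\lambda\lesssim\xi$.

Let $\lambda_m$ be the empirical measure of the $Z_j$. By (E3) and Hoeffding's
inequality, outside two further events of probability $e^{-t}$,
\[
 W(\lambda_m,\lambda)^2\lesssim\xi,\qquad
 \frac1m\sum_j|T_{u_j\cdot\Phi^*}(Z_j)-Y_j|^2\lesssim\xi .
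\]
The function $G$ is $C$-Lipschitz, so
$\|G\|_{L^2(\lambda_m)}\le\|G\|_{L^2(\lambda)}+CW(\lambda_m,\lambda)
\lesssim\sqrt\xi$. By \eqref{eq:gap},
\[
 \big|Z_j-T^{-1}_{u_j\cdot\wh\Phi}(Y_j)\big|
 \le2|T_{u_j\cdot\Phi^*}(Z_j)-Y_j|+G(Z_j).
\]
Hence $W(\wh\lambda,\lambda_m)^2\lesssim\xi$, and so
$W(\wh\lambda,\lambda)^2\lesssim\xi$. Finally, for every $u\in U$,
\[
 W\big((T_{u\cdot\wh\Phi})_\sharp\wh\lambda,(T_{u\cdot\Phi^*})_\sharp\lambda\big)
 \le\tfrac32W(\wh\lambda,\lambda)+\|G\|_{L^2(\lambda)}\lesssim\sqrt\xi .\qedhere
\]
\end{proof}

\end{document}
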